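# On the Distortion Between Cones of Convex Quartic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Li and Zhang arranged several cones of quartic forms into a chain. It starts with the sums of fourth powers of linear forms, and continues with the matrix positive semidefinite forms, the sos-convex forms, and the convex sums of squares. In this paper we ask whether a form in one of these cones is always within a moderate multiplicative factor of a form in a smaller one. The answer is negative at each of the three steps: for large dimension $n$, the worst factor lies between $n^{1/2-o(1)}$ and $7n^{2/3}$. Our main example, obtained by a probabilistic construction, is a convex quartic form that no sum of fourth powers approximates within a factor $n^{2/3-o(1)}$. This exceeds the factor of order $n^{1/2}$ given by the Schatten 4-norm. We also prove that a factor $\sqrt6\,n^{3/4}$ suffices for every convex quartic form. The exact exponents remain open. As an application, the matrix positive semidefinite relaxation of a quartic conic program can lose a factor $n^{1/2-o(1)}$, even with one constraint and with sums of fourth powers as data.

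**Keywords** Convex quartic forms · Sums of fourth powers · SOS-convexity · Polynomial norms · Semidefinite relaxation

**Mathematics Subject Classification** 15A69 · 46B07 · 90C22 · 90C25

## 1 Introduction

A convex quadratic form is a sum of squares of linear forms. In degree four, this single class splits into several. Jiang, Li and Zhang [11] proved that the sums of fourth powers of linear forms (SOP), the matrix positive semidefinite (matrix PSD) forms, the sos-convex forms, and the convex sums of squares (SOS) make up an increasing chain of cones, strict for $n\ge6$. They proposed solving conic programs over the SOP cone approximately by passing to the matrix PSD cone, and left the quality of this relaxation open.

A strict inclusion does not tell us how much is lost in such a replacement. This leads to the following question:

> Given a quartic form $f$ in one of these cones, for which $D$ does a smaller cone contain a form $g$ with $f\le g\le Df$?

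The question has a geometric meaning. The fourth root of a positive definite convex quartic form is a norm, and the form is SOP exactly when this norm embeds isometrically into $L_4$. Reznick [17] studied these spaces and showed that such an embedding exists in dimension two but not in general; see Ahmadi et al. [1] for more on polynomial norms.

The classical example that is far from $L_4$ is the Schatten 4-norm on $m\times m$ matrices. Its non-embeddability goes back to McCarthy [15], and the quantitative estimate to Pisier [16]. With $n=m^2$, it forces $D$ to be of order $n^{1/2}$ when $g$ is SOP. We are not aware of a larger published lower bound for convex quartic forms. On the other side, ellipsoidal approximation in the style of Lewis [12] gives a factor of order $n$; see Dragomir and Nesterov [5] for a related construction. The form $\sum_i x_i^4$ shows that ellipsoids cannot do better.

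Exact separations among the larger cones have also received much attention. Ahmadi and Parrilo [2] determined when convexity and sos-convexity differ. Blekherman [3] proved that convex forms need not be SOS, and Saunderson [18] found an explicit quartic example. The forms in [3, 18] are within a constant factor of a power of the Euclidean norm, so they give no growing lower bound for $D$.

A related line of work concerns operator norms. Hopkins and Tiegel [9] recently obtained an $n^{1/8}$-approximation of the $\ell_2\to\ell_4$ norm with SOS certificates. They also observed that tensoring the examples of Harrow et al. [7] gives SOS lower bounds with a small unspecified exponent.

We show that the worst factor between convex forms and SOP forms is polynomially larger than $n^{1/2}$ and polynomially smaller than $n$. We also show that each of the three inclusions above can cost a factor $n^{1/2-o(1)}$. Precise statements are given in Section 2.3.

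## 2 Preliminaries

### 2.1 Notations

We identify a quartic form $f$ on $\mathbf R^n$ with the super-symmetric tensor $\mathcal F$ for which $f(x)=\mathcal F(x,x,x,x)$, and likewise for other letters. For symmetric matrices we write
$$\mathcal F(X,Y)=\sum_{a,b,c,d}\mathcal F_{abcd}X_{ab}Y_{cd}.$$
The symbol $\bullet$ is the entrywise inner product, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e^1,\dots,e^n$ is the standard basis. For a matrix or linear map, $\|\cdot\|_{S_p}$ is the $\ell_p$ (quasi-)norm of its singular values.

The tensor of $\|x\|^4$ is denoted by $\mathcal E$. It satisfies
$$\mathcal E(x,x,y,y)\ge\tfrac13\|x\|^2\|y\|^2,\qquad \mathcal E(X,X)\ge\tfrac23\|X\|^2. \tag{1}$$
For a centered Gaussian vector $\xi$ with covariance $A$, we have
$$\mathsf E f(\xi)=3\mathcal F(A,A). \tag{2}$$

Throughout, $L=\ln n$. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

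### 2.2 Introducing the Distortion

We consider five cones of quartic forms in $n$ variables.

- $\mathbf K_1$ consists of the SOP forms $\sum_j\langle a^j,x\rangle^4$.
- $\mathbf K_2$ consists of the matrix PSD forms, for which $\mathcal F(X,X)\ge0$ for all symmetric $X$.
- $\mathbf K_3$ consists of the sos-convex forms, for which $\mathcal F(x,x,y,y)$ is a sum of squares of bilinear forms.
- $\mathbf K_4$ consists of the forms that are both convex and SOS.
- $\mathbf K_5$ consists of the convex forms, for which $\mathcal F(x,x,y,y)\ge0$ for all $x,y$.

These cones increase with the index [11, Section 4]. Moreover, $\mathbf K_1$ is dual to the cone of nonnegative forms, and $\mathbf K_2$ is dual to the cone of SOS forms [11, Theorem 3.5].

**Definition 2.1** *The distortion of a nonnegative quartic form $f$ relative to a cone $\mathbf K$ is*
$$d(f,\mathbf K)=\inf\{D\ge1 \mid f\le g\le Df \text{ on } \mathbf R^n \text{ for some } g\in\mathbf K\}.$$
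*For $i<j$, we set $D_{ij}(n)=\sup_{f\in\mathbf K_j}d(f,\mathbf K_i)$.*

Each cone is preserved by adding unused variables and by restricting to a subspace, so $D_{ij}(n)$ is nondecreasing in $n$. We estimate it through a Hahn–Banach criterion of a type familiar in the theory of $L_p$-embeddings (cf. [13]).

**Lemma 2.2** *Let $f$ be a nonnegative quartic form.*

1. *Let $\mu,\nu$ be measures with finite fourth moments, and let $\Lambda>0$. If $\int g\,d\mu\le\Lambda\int g\,d\nu$ for all $g\in\mathbf K$, and $\int f\,d\nu>0$, then*
$$d(f,\mathbf K)\ge\frac{\int f\,d\mu}{\Lambda\int f\,d\nu}.$$
2. *Let $f$ be positive definite and $D\ge1$. Suppose that $\sum_i f(u^i)\le D\sum_l f(x^l)$ whenever two finite families of vectors satisfy*
$$\sum_i\langle a,u^i\rangle^4\le\sum_l\langle a,x^l\rangle^4\quad\forall\,a\in\mathbf R^n. \tag{3}$$
*Then $d(f,\mathbf K_1)\le D$.*

*Proof.* If $g\in\mathbf K$ and $f\le g\le Df$, then $\int f\,d\mu\le\Lambda\int g\,d\nu\le\Lambda D\int f\,d\nu$. This proves the first part.

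For the second part, let $D'>D$. Suppose that the convex set $\{(g-f,\,D'f-g)\mid g\in\mathbf K_1\}$ contains no pair of nonnegative forms, and separate it from the cone of such pairs. By the duality recalled above, there are finite families $(u^i)$ and $(x^l)$, not all zero, with
$$\sum_i(g-f)(u^i)+\sum_l(D'f-g)(x^l)\le0\quad\forall\,g\in\mathbf K_1.$$
Scaling $g$ gives (3). Taking $g=0$ then gives
$$D'\sum_l f(x^l)\le\sum_i f(u^i)\le D\sum_l f(x^l).$$
Both sums must vanish, which contradicts positive definiteness. □

### 2.3 Contributions and Organization

Our main result concerns the two ends of the chain.

**Theorem 2.3** *For all sufficiently large $n$,*
$$c\,\frac{n^{2/3}}{L^5}\le D_{15}(n)\le\sqrt6\,n^{3/4}.$$

The second result treats the first three inclusions one at a time.

**Theorem 2.4** *For all sufficiently large $n$,*
$$D_{12}(n)\ge c\,\frac{\sqrt n}{L^5},\qquad D_{23}(n)\ge\frac{\sqrt n}{6},\qquad D_{34}(n)\ge c\,\frac{\sqrt n}{L}.$$
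*Each of these quantities is at most $D_{14}(n)$, and $D_{14}(n)\le7n^{2/3}$.*

Section 3 proves the lower bounds for $D_{15}$ and $D_{12}$ by one random construction. Section 4 treats $D_{23}$ and $D_{34}$; the bound for $D_{23}$ is a short refinement of the classical Schatten example. The upper bounds are proved in Section 5, and applications follow in Section 6.

The chain in [11] has two further inclusions, into the SOS cone and then into the nonnegative cone. Their distortion is infinite for $n\ge4$, for elementary reasons. The form $x_1^2x_2^2$ is not comparable to any convex form, since its zero set is not convex. The Choi–Lam quartic is extremal among nonnegative forms and is not SOS [4], so the only forms comparable to it are its own multiples.

## 3 Convex Forms Far from the SOP Cone

### 3.1 The Construction

Let $k$ be either $n^{1/2}$ or $n^{2/3}$, and put $N=\lceil kn\rceil$. Choose independent sets $S_1,\dots,S_N\subseteq\{1,\dots,n\}$, including each index independently with probability $k/n$. Let $u^j\in\{0,\pm1\}^n$ have support $S_j$ and independent uniform signs on it.

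We delete from $(u^j)^{\otimes4}$ every entry with a repeated index, and add up the results:
$$\mathcal P^j_{abcd}=\begin{cases}u^j_au^j_bu^j_cu^j_d& a,b,c,d\text{ distinct},\\0&\text{otherwise},\end{cases}\qquad \mathcal H=\frac1k\sum_{j=1}^N\mathcal P^j .$$

**Theorem 3.1** *There is a constant $C_0$ such that, with high probability, the form*
$$f(x)=3C_0L^2\|x\|^4+\mathcal H(x,x,x,x) \tag{4}$$
*is matrix PSD if $k=n^{1/2}$, is convex if $k=n^{2/3}$, and in both cases satisfies $d(f,\mathbf K_1)\gtrsim k/L^5$.*

The deletion makes $f$ small at the basis vectors while leaving it large, on average, at the vectors $u^j$. We will see that an SOP form cannot behave in this way. The main work is to show that the small Euclidean term in (4) is enough to restore convexity.

For a set $T$ of indices, let $\deg T=|\{j\mid T\subseteq S_j\}|$. Chernoff's inequality and a union bound show that, with high probability,
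$$\frac k2\le|S_j|\le2k\quad\forall\,j,\qquad \deg T\le\frac{2k^{t+1}}{n^{t-1}}\quad\text{whenever }|T|=t. \tag{5}$$
Here $1\le t\le2$ if $k=n^{1/2}$, and $1\le t\le4$ if $k=n^{2/3}$. Indeed, all the expectations involved are at least $n^{1/3}$. In Sections 3.2–3.4 we fix supports satisfying (5), so that only the signs are random.

### 3.2 Heavy Indices and Fourth Moments

A *pruning* is a choice of subsets $R_j\subseteq S_j$ with $|S_j\setminus R_j|\le3$. Given a pruning and a vector $x$, set
$$A_j(x)=\sum_{a\in R_j}u^j_ax_a,\qquad \sigma_j(x)^2=\sum_{a\in R_j}x_a^2 .$$
We call $j$ *heavy for $x$* if $A_j(x)^2>224L\,\sigma_j(x)^2$. Treating heavy and light terms separately follows the approach of Kahn and Szemerédi in [6].

**Lemma 3.2** *With high probability, for every pruning and every $x\in\mathbf R^n$,*
$$\sum_{j\text{ heavy for }x}A_j(x)^2\lesssim kL^2\|x\|^2, \tag{6}$$
*and*
$$\sum_{j=1}^N\langle u^j,x\rangle^4\lesssim k^3L^3\sum_{a=1}^n x_a^4. \tag{7}$$

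*Proof.* Fix a set $J$ of $m\ge1$ indices, together with signs $\epsilon_j$ and pruned sets $R_j$ for $j\in J$. Put
$$d_a=|\{j\in J\mid a\in R_j\}|,\qquad z_a=\sum_{j\in J:\,a\in R_j}\epsilon_ju^j_a,\qquad W=\sum_a\frac{z_a^2}{k+d_a}.$$
The $z_a$ are independent, and $z_a$ is a sum of $d_a$ independent signs. Comparison with a Gaussian gives
$$\mathsf E e^{sz_a^2}\le(1-2sd_a)^{-1/2}\le e^{2sd_a}\qquad\text{for } s\ge0,\ 2sd_a\le\tfrac12 .$$
Since $\sum_ad_a\le2km$, we obtain $\mathsf Ee^{W/4}\le e^m$. Hence $\operatorname{Prob}\{W>28mL\}\le e^mn^{-7m}$.

For each $m$, there are at most $(2Nn^3)^m\le n^{5m}$ choices of the data. Therefore, with high probability, $W\le28mL$ for all choices simultaneously. We work on this event.

Suppose that all $j\in J$ are heavy for $x$ and satisfy $\tau\le|A_j(x)|<2\tau$. Let $T=\bigcup_{j\in J}S_j$, and let $\epsilon_j$ be the sign of $A_j(x)$. The Cauchy–Schwarz inequality gives
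$$m^2\tau^2\le\Big(\sum_{a\in T}z_ax_a\Big)^2\le28mL\Big(k\sum_{a\in T}x_a^2+\sum_{j\in J}\sigma_j(x)^2\Big).$$
By heaviness, the last sum is at most $m\tau^2/(56L)$. Absorbing it into the left side yields
$$m\tau^2\le56kL\sum_{a\in T}x_a^2. \tag{8}$$

To prove (6), assume $\|x\|=1$. The indices with $|A_j(x)|<1/n$ contribute at most one. Since $|A_j(x)|\le2k$, the remaining heavy indices fall into $O(L)$ dyadic classes. By (8), each class contributes $O(kL)$.

To prove (7), take $R_j=S_j$ and assume $\sum_ax_a^4=1$. By (5),
$$\sum_j\sigma_j(x)^4\le2k\sum_j\sum_{a\in S_j}x_a^4\le4k^3 .$$
Thus the indices that are not heavy contribute $O(k^3L^2)$. For a dyadic class of heavy indices, we have $\sum_{a\in T}x_a^2\le\sqrt{|T|}\le\sqrt{2km}$. Squaring (8) therefore gives $m\tau^4\lesssim k^3L^2$. We again discard the indices with $|A_j(x)|<1/n$ and sum over $O(L)$ classes. □

### 3.3 The Matrix PSD Property

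**Lemma 3.3** *If $k=n^{1/2}$, then with high probability $\mathcal H(X,X)\ge-CL^2\|X\|^2$ for every symmetric $X$.*

*Proof.* For a symmetric array $w$ with zero diagonal, inclusion–exclusion gives
$$\sum_{a,b,c,d\text{ distinct}}w_{ab}w_{cd}=\Big(\sum_{a,b}w_{ab}\Big)^2-4\sum_a\Big(\sum_bw_{ab}\Big)^2+2\sum_{a,b}w_{ab}^2 .$$
Apply this with $w_{ab}=u^j_au^j_bX_{ab}$ for $a\ne b$. Let $x^a$ be row $a$ of $X$ with its diagonal entry replaced by zero. Then
$$\mathcal H(X,X)\ge-\frac4k\sum_a\ \sum_{j:\,a\in S_j}\langle u^j,x^a\rangle^2 .$$

Fix $a$ and take $R_j=S_j$. By (6), the heavy indices contribute $O(kL^2\|x^a\|^2)$ to the inner sum. By (5), the other indices contribute at most
$$224L\sum_{b\ne a}\deg\{a,b\}\,X_{ab}^2\le448kL\|x^a\|^2 .$$
Summing over $a$ completes the proof. □

### 3.4 Convexity

For $k=n^{2/3}$, pairs of indices lie in too many supports for the preceding argument. We use instead a pointwise estimate that sets aside the three largest coordinates. Its proof is in Appendix A.

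**Lemma 3.4** *Let $(\alpha_a)$ and $(\beta_a)$ be real sequences of the same finite length, at least four. Suppose that $\gamma_a=(\alpha_a^2+\beta_a^2)^{1/2}$ is nonincreasing and that $\sum_a\gamma_a^2\le2$. Let $E_t$ be the $t$-th elementary symmetric polynomial in the numbers $\gamma_a^2$, and set*
$$P=\sum_{a,b,c,d\text{ distinct}}\alpha_a\alpha_b\beta_c\beta_d,\qquad Z^2=\Big(\sum_{a\ge4}\alpha_a\Big)^2+\Big(\sum_{a\ge4}\beta_a\Big)^2,\qquad \sigma^2=\sum_{a\ge4}\gamma_a^2,$$
*with $Z,\sigma\ge0$. There is a constant $C_1\ge1$ such that, for every $\lambda\ge1$:*

1. *if $Z\le\lambda\sigma$, then $P\ge-C_1\lambda^3\sqrt{E_4}$;*
2. *if $Z>\lambda\sigma$, then $P\ge-C_1(Z^2+E_3)$.*

**Lemma 3.5** *If $k=n^{2/3}$, then with high probability $\mathcal H(x,x,y,y)\ge-CL^2$ for all unit vectors $x,y$.*

*Proof.* Fix unit vectors $x,y$, and put $\lambda^2=448L$. For each $j$, apply Lemma 3.4 to the numbers $\alpha_a=u^j_ax_a$ and $\beta_a=u^j_ay_a$, $a\in S_j$, ordered by the size of $x_a^2+y_a^2$. Denote the resulting quantities by $P_j,Z_j,\sigma_j,E_{t,j}$. Then $P_j=\mathcal P^j(x,x,y,y)$.

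The numbers $E_{t,j}$ do not depend on the signs, and
$$\sum_jE_{t,j}=\sum_{|T|=t}\deg T\prod_{a\in T}(x_a^2+y_a^2).$$
By (5) and $k^3=n^2$, it follows that
$$\sum_jE_{3,j}\lesssim k,\qquad \sum_jE_{4,j}\lesssim\frac{k^2}{n}. \tag{9}$$
Define $b_j=C_1\lambda^3\sqrt{E_{4,j}}$ and $Q_j=\max\{P_j,-b_j\}$.

We first bound the error caused by this truncation. By Lemma 3.4, $Q_j=P_j$ unless $Z_j>\lambda\sigma_j$, and in that case $Q_j-P_j\le C_1(Z_j^2+E_{3,j})$. Consider the pruning that removes the first three indices of each $S_j$ in the chosen order. For this pruning,
$$Z_j^2=A_j(x)^2+A_j(y)^2,\qquad \sigma_j^2=\sigma_j(x)^2+\sigma_j(y)^2 .$$
If $Z_j>\lambda\sigma_j$, then some $z\in\{x,y\}$ satisfies $A_j(z)^2\ge Z_j^2/2>224L\,\sigma_j(z)^2$, so $j$ is heavy for $z$. On the event of Lemma 3.2, inequalities (6) and (9) therefore give
$$\sum_j(Q_j-P_j)\lesssim kL^2, \tag{10}$$
simultaneously for all unit $x,y$.

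Next we bound the truncated sum for fixed $x,y$, by the usual lower-tail argument for variables bounded below (cf. [14]). The $Q_j$ are independent, and $\mathsf EQ_j\ge\mathsf EP_j=0$. Orthogonality of distinct monomials in the signs gives
$$\mathsf EQ_j^2\le\mathsf EP_j^2\le24^2E_{4,j}\le b_j^2 .$$
For $s\ge0$, apply the inequality $e^{-v}\le1-v+v^2/2$ to $v=s(Q_j+b_j)\ge0$. This yields $\mathsf Ee^{-sQ_j}\le e^{2s^2b_j^2}$. Consequently,
$$\operatorname{Prob}\Big\{\sum_jQ_j<-r\Big\}\le\exp\Big(-\frac{r^2}{8\sum_jb_j^2}\Big).$$
By (9), $\sum_jb_j^2\lesssim L^3k^2/n$. For $r=CkL^2$ with $C$ large enough, the probability is at most $e^{-8nL}$.

Finally, take an $n^{-3}$-net of the unit sphere with at most $(3n^3)^n$ points. For large $n$ it has at most $e^{7nL}$ pairs. A union bound and (10) show that, with high probability, $\sum_jP_j\ge-CkL^2$ at every pair from the net. Since $\|\sum_j\mathcal P^j\|\le4k^2N\le8n^3$, moving from the net to arbitrary unit vectors changes this sum by $O(1)$. Dividing by $k$ proves the lemma. □

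### 3.5 The Distortion

*Proof of Theorem 3.1.* Let $C_0$ be the larger of the constants in Lemmas 3.3 and 3.5. By (1), the form $f$ lies in the required cone with high probability.

We now return to the joint distribution of supports and signs. Observe that
$$\sum_jf(u^j)\ge\frac1k\sum_j\|\mathcal P^j\|^2+\frac2k\sum_{j<l}\mathcal P^j\bullet\mathcal P^l .$$
By (5), $\|\mathcal P^j\|^2=24\binom{|S_j|}4\gtrsim k^4$. The tensors $\mathcal P^j$ are independent and centered, so the terms of the second sum are centered and pairwise uncorrelated. Each has variance
$$24^2\binom n4\Big(\frac kn\Big)^8\le\frac{24k^8}{n^4}.$$
By Chebyshev's inequality, that sum is $o(Nk^4)$ with high probability. Also, $\mathcal H$ vanishes at each basis vector. Hence
$$\sum_jf(u^j)\gtrsim nk^4,\qquad \sum_af(e^a)=3C_0nL^2. \tag{11}$$

Applying (7) to each linear form in an SOP representation gives
$$\sum_jg(u^j)\lesssim k^3L^3\sum_ag(e^a)\quad\forall\,g\in\mathbf K_1 .$$
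Lemma 2.2 and (11) now yield $d(f,\mathbf K_1)\gtrsim k/L^5$. □

We remark that this analysis of (4) is tight up to logarithms. For unit $x$ and $R_j=S_j$, inclusion–exclusion gives $\mathcal P^j(x,x,x,x)\lesssim A_j(x)^4+\sigma_j(x)^4$. We have $A_j(x)^2\le2k$ and $\sum_j\sigma_j(x)^4\le2k^2$, so (6) implies $f(x)\lesssim kL^2$. Since also $f(x)\ge2C_0L^2$, a multiple of $\|x\|^4$ approximates $f$ within a factor $O(k)$. No SOP form improves on this by more than a factor $O(L^5)$.

## 4 The Two Inclusions Involving SOS-Convex Forms

We begin with $\mathbf K_2\subseteq\mathbf K_3$. The form is the one studied in [15, 16]. The additional point is that the moment inequality separating it from $L_4$ has an SOS proof.

**Proposition 4.1** *It holds that $D_{23}(n)\ge\sqrt n/6$.*

*Proof.* Let $m=\lfloor\sqrt n\rfloor$, and consider $f(X)=\|X^{\mathrm T}X\|^2$ on $m\times m$ matrices. The coefficient of $t^2$ in $f(X+tY)$ is
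$$\|X^{\mathrm T}Y+Y^{\mathrm T}X\|^2+2\|XY^{\mathrm T}\|^2,$$
so $f$ is sos-convex.

Let $\xi,\eta\in\mathbf R^m$ be independent standard Gaussian vectors, and let $G$ be a standard Gaussian $m\times m$ matrix. For every matrix $A$,
$$3\,\mathsf E(A\bullet G)^4-\mathsf E(\xi^{\mathrm T}A\eta)^4=6\big(\|A\|^4-\|A^{\mathrm T}A\|^2\big).$$
By the Cauchy–Binet formula, the right side is twelve times the sum of the squared $2\times2$ minors of $A$. Since $\mathbf K_2$ is dual to the SOS cone, $\mathsf Eg(\xi\eta^{\mathrm T})\le3\,\mathsf Eg(G)$ for all $g\in\mathbf K_2$.

On the other hand, $\mathsf Ef(\xi\eta^{\mathrm T})=m^2(m+2)^2$ and $\mathsf Ef(G)=m^2(2m+1)$. Lemma 2.2 gives
$$d(f,\mathbf K_2)\ge\frac{(m+2)^2}{3(2m+1)}\ge\frac{m+2}6\ge\frac{\sqrt n}6 .\qquad\square$$

For $\mathbf K_3\subseteq\mathbf K_4$ we use squares of centered Wishart forms. Put $m=\lceil\sqrt n\rceil$ and $R=\lceil nL\rceil$. Let $G_1,\dots,G_R$ be independent standard Gaussian $n\times m$ matrices, and set $W_t=G_tG_t^{\mathrm T}$ and $A_t=W_t-mI$.

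**Theorem 4.2** *There is a constant $C_2$ such that, with high probability, the SOS form*
$$f(x)=\sum_{t=1}^R(x^{\mathrm T}A_tx)^2+C_2Rm\|x\|^4$$
*is convex and satisfies $d(f,\mathbf K_3)\gtrsim\sqrt n/L$.*

*Proof.* Standard Gaussian norm and chi-square tail estimates [20] give, with high probability,
$$\|G_t\|_{S_\infty}\le2\sqrt n,\qquad |\operatorname{tr}A_t|\le n\qquad\forall\,t. \tag{12}$$

We first prove convexity. For a unit vector $x$, let $\rho_t(x)=\|G_t^{\mathrm T}x\|-\sqrt m$. These variables are independent and satisfy $\mathsf Ee^{c\rho_t(x)^2}\le2$ [20, Theorem 3.1.1]. Thus $\sum_t\rho_t(x)^2\le CR$ with probability at least $1-e^{-3R}$.

The sphere has a $1/n$-net of size at most $e^{2R}$. By (12), moving to the nearest net point changes each $\rho_t$ by at most one. Hence, with high probability, $\sum_t\rho_t(x)^2\lesssim R$ for all unit $x$.

We have $x^{\mathrm T}A_tx=\rho_t(x)(2\sqrt m+\rho_t(x))$. Its positive part is at most $2\sqrt m|\rho_t(x)|+\rho_t(x)^2$, and its negative part is at most $\min\{2\sqrt m|\rho_t(x)|,\,m\}$. For unit $x,y$, it follows that
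$$\sum_t(x^{\mathrm T}A_tx)(y^{\mathrm T}A_ty)\ge-Cm\sum_t\big(\rho_t(x)^2+\rho_t(y)^2\big)\ge-C'Rm .$$
The tensor of $(x^{\mathrm T}Ax)^2$, evaluated at $(x,x,y,y)$, equals
$$\tfrac13(x^{\mathrm T}Ax)(y^{\mathrm T}Ay)+\tfrac23(x^{\mathrm T}Ay)^2. \tag{13}$$
By (1), $f$ is convex when $C_2\ge C'$.

Next we show that, with high probability, every real $n\times n$ matrix $B$ satisfies
$$\sum_t\|G_t^{\mathrm T}BG_t\|^2\le64R\,q(B),\qquad\text{where } q(B)=m^2\big(\|B\|^2+(\operatorname{tr}B)^2\big). \tag{14}$$
We use the matrix Chernoff inequality [19] in the following form. If independent positive semidefinite $M\times M$ matrices have operator norm at most $b$, and the sum of their means has operator norm at most $v$, then their sum has operator norm at least $s\ge ev$ with probability at most $M(ev/s)^{s/b}$.

A direct calculation gives
$$\mathsf E\|G_t^{\mathrm T}BG_t\|^2=m^2\|B\|^2+m\operatorname{tr}(B^2)+m(\operatorname{tr}B)^2\le2q(B).$$
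Replace the $t$-th quadratic form in (14) by zero when $\|G_t\|_{S_\infty}>2\sqrt n$. It is then at most $16n^2\|B\|^2\le16n\,q(B)$. In coordinates orthonormal for $q$, apply the inequality with $M=n^2$, $b=16n$, $v=2R$ and $s=64R$. The failure probability is at most $n^2e^{-4L}$. Together with (12), this proves (14).

Let $\nu$ be the standard Gaussian measure, and let $\mu$ be the uniform mixture of the centered Gaussian measures with covariances $W_t/m$. For $g\in\mathbf K_3$, write $\mathcal G(x,x,y,y)=\sum_s(x^{\mathrm T}B^sy)^2$. Comparing coefficients gives
$$\mathcal G_{abcd}=\frac12\sum_s\big(B^s_{ac}B^s_{bd}+B^s_{ad}B^s_{bc}\big).$$
By super-symmetry, both $\sum_{a,c}\mathcal G_{aacc}$ and $\sum_{a,b}\mathcal G_{abab}$ equal $\mathcal G(I,I)$. Therefore
$$\mathcal G(I,I)=\sum_s\|B^s\|^2=\frac12\sum_s\big((\operatorname{tr}B^s)^2+\operatorname{tr}((B^s)^2)\big).$$
As $\operatorname{tr}(B^2)\ge-\|B\|^2$, this implies $\sum_s(\operatorname{tr}B^s)^2\le3\mathcal G(I,I)$. By (2) and (14),
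$$\int g\,d\mu=\frac3{Rm^2}\sum_{s,t}\|G_t^{\mathrm T}B^sG_t\|^2\le768\,\mathcal G(I,I)=256\int g\,d\nu .$$

It remains to integrate $f$. Since $W_t$ has rank at most $m$, (12) gives $\|A_t\|^2\lesssim mn^2$. Hence
$$\int f\,d\nu=\sum_t\big((\operatorname{tr}A_t)^2+2\|A_t\|^2\big)+C_2Rm\,n(n+2)\lesssim Rmn^2 .$$
The same two facts give
$$\operatorname{tr}(A_tW_t)\ge\frac{(\operatorname{tr}W_t)^2}{m}-m\operatorname{tr}W_t\gtrsim mn^2 .$$
On the $t$-th component of $\mu$, keep only the $t$-th square in $f$ and apply Jensen's inequality. This yields $\int f\,d\mu\gtrsim n^4$. By Lemma 2.2, $d(f,\mathbf K_3)\gtrsim n^2/(Rm)\gtrsim\sqrt n/L$. □

## 5 Approximation by SOP Forms

In this section we limit how far the preceding examples can be improved.

**Theorem 5.1** *Every convex quartic form $f$ in $n$ variables satisfies $d(f,\mathbf K_1)\le\sqrt6\,n^{3/4}$. If $f$ is also SOS, then $d(f,\mathbf K_1)\le7n^{2/3}$.*

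We use the following known inequality for convex quartic forms [5, Lemma 3.1]:
$$0\le\mathcal F(x,x,y,y)\le\sqrt{f(x)f(y)}. \tag{15}$$
Taking $y$ Gaussian and using (2), we obtain
$$\mathcal F(xx^{\mathrm T},Y)^2\le3f(x)\,\mathcal F(Y,Y)\quad\forall\,Y\succeq0. \tag{16}$$

Let $\Phi$ be the self-adjoint operator on symmetric matrices defined by $\Phi(X)\bullet Y=\mathcal F(X,Y)$. The normalization below is the determinant argument of Lewis [12]. Its main use here is to bound the Hilbert–Schmidt norm of $\Phi$.

**Lemma 5.2** *Let $f$ be convex and positive definite. After an invertible linear change of variables,*
$$\|x\|^4\le3nf(x)\quad\forall\,x,\qquad \|\Phi\|_{S_2}\le2\sqrt n,\qquad \mathcal F(I,I)=n .$$

*Proof.* Minimize $\mathcal F(P,P)$ over $P\succ0$ with $\det P=1$. The minimum exists by (2) and positive definiteness. Change variables so that it is attained at $I$. The first-order condition says that $\Phi(I)$ is a positive multiple of $I$. After rescaling, $\Phi(I)=I$. Thus $\mathcal F(I,I)=n$, and (16) with $Y=I$ gives the first assertion.

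For any orthonormal basis $(v^i)$, the matrix with entries $\mathcal F(v^i,v^i,v^j,v^j)$ is doubly stochastic, so its operator norm is at most one. Choosing an eigenbasis of $Y$ shows that $\mathcal F(Y,Y)\le\|Y\|^2$.

By convexity, $Y=\Phi(xx^{\mathrm T})$ is positive semidefinite. Substituting it into (16) gives $\|Y\|^4\le3f(x)\|Y\|^2$, that is,
$$\|\Phi(xx^{\mathrm T})\|^2\le3f(x).$$
Averaging over a standard Gaussian $x$ yields $n+2\|\Phi\|_{S_2}^2\le9n$. □

*Proof of Theorem 5.1.* If $f(z)=0$, convexity gives $0\le f(x+tz)\le f(2x)/2$ for all $t$. This polynomial in $t$ is therefore constant. So the zeros of $f$ form a subspace along which $f$ is invariant. Passing to a complement, we may assume that $f$ is positive definite. We then normalize it as in Lemma 5.2.

Let $(u^i)$ and $(x^l)$ satisfy (3), and put $V=\sum_lf(x^l)$. Averaging (3) over a Gaussian vector $a$ with covariance $A$ gives
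$$\sum_i\big((u^i)^{\mathrm T}Au^i\big)^2\le\sum_l\big((x^l)^{\mathrm T}Ax^l\big)^2\quad\forall\,A\succeq0. \tag{17}$$
Applying (17) to each argument in turn, every nonnegative biquadratic form $b$ satisfies
$$\sum_{i,j}b(u^i,u^j)^2\le\sum_{l,r}b(x^l,x^r)^2. \tag{18}$$

Define a linear map $U$ on symmetric matrices by $(UX)_i=(u^i)^{\mathrm T}Xu^i$. By (17) with $A=I$ and Lemma 5.2,
$$\|U\|_{S_2}^2=\sum_i\|u^i\|^4\le3nV .$$
The matrix $K=U\Phi U^*$ has entries $\mathcal F(u^i,u^i,u^j,u^j)$. By (15) and (18), $\|K\|_{S_2}\le V$.

Recall that $\|AB\|_{S_r}\le\|A\|_{S_p}\|B\|_{S_q}$ for all positive exponents with $1/r=1/p+1/q$. This follows from Horn's singular value inequalities [10, Section 3.3]. Hence
$$\|K\|_{S_{2/3}}\le\|U\|_{S_2}^2\|\Phi\|_{S_2}\le6n^{3/2}V .$$
Hölder's inequality for the singular values of $K$ now gives
$$\sum_if(u^i)=\operatorname{tr}K\le\|K\|_{S_1}\le\|K\|_{S_{2/3}}^{1/2}\|K\|_{S_2}^{1/2}\le\sqrt6\,n^{3/4}V .$$
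The first assertion follows from Lemma 2.2.

Suppose in addition that $f(x)=\sum_t(x^{\mathrm T}A_tx)^2$ with symmetric $A_t$. Put
$$p(x,y)=\sum_t(x^{\mathrm T}A_tx)(y^{\mathrm T}A_ty),\qquad b(x,y)=\sum_t(x^{\mathrm T}A_ty)^2 .$$
By (13), $p+2b=3\mathcal F(x,x,y,y)$. Since $|p(x,y)|\le\sqrt{f(x)f(y)}$, inequality (15) gives $0\le b(x,y)\le2\sqrt{f(x)f(y)}$. By (18), the matrix $M=(p(u^i,u^j))_{i,j}$ therefore satisfies
$$\|M\|_{S_2}\le3V+4V=7V .$$

We can write $M=U\Gamma U^*$, where $\Gamma(X)=\sum_t(A_t\bullet X)A_t$. The identity
$$3n=3\mathcal F(I,I)=\sum_t\big((\operatorname{tr}A_t)^2+2\|A_t\|^2\big)$$
shows that $\|\Gamma\|_{S_1}\le3n/2$. Thus $\|M\|_{S_{1/2}}\le\frac92n^2V$, and
$$\sum_if(u^i)=\operatorname{tr}M\le\|M\|_{S_{1/2}}^{1/3}\|M\|_{S_2}^{2/3}\le7n^{2/3}V .$$
Another application of Lemma 2.2 finishes the proof. □

Theorems 2.3 and 2.4 are now proved. We remark that partial contractions of a fourth order tensor, which serve as test matrices in (17), also play a central role in [9].

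## 6 Quartic Conic Programming and Quartic Norms

We return to the relaxation proposed in [11, Section 6]. For $\mathcal A,\mathcal C\in\mathbf K_1$ with $\mathcal A$ positive definite, consider
$$v_i=\max\{\mathcal C\bullet\mathcal X\mid\mathcal A\bullet\mathcal X=1,\ \mathcal X\in\mathbf K_i\},\qquad i=1,2 .$$
The value $v_1$ is the maximum of $\mathcal C(x,x,x,x)$ subject to $\mathcal A(x,x,x,x)=1$, and $v_2$ is its semidefinite relaxation.

**Corollary 6.1** *Every such program satisfies $v_2\le7n^{2/3}v_1$. For all sufficiently large $n$, there is a matrix $U$ with $n$ columns and entries in $\{0,\pm1\}$ such that the program maximizing $\|Ux\|_4^4$ subject to $\|x\|_4^4=1$ has*
$$v_2\ge c\,\frac{\sqrt n}{L^5}\,v_1>0 .$$

*Proof.* Let $\mathcal X\in\mathbf K_2$ be feasible, and let $D>7n^{2/3}$. Theorem 5.1 gives $\mathcal G\in\mathbf K_1$ with $\mathcal X\le\mathcal G\le D\mathcal X$ as forms. Pairing with an SOP tensor preserves this order, so
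$$\mathcal C\bullet\mathcal X\le\mathcal C\bullet\mathcal G\le v_1\,\mathcal A\bullet\mathcal G\le Dv_1 .$$

For the lower bound, let the rows of $U$ be the vectors $u^j$ of Section 3 with $k=n^{1/2}$. By (7), $v_1\lesssim k^3L^3$. The tensor of (4), divided by $3C_0nL^2$, is feasible for the relaxation. By (11), $v_2\gtrsim k^4/L^2$. □

If $\lambda\|x\|_4^4-\|Ux\|_4^4$ is SOS, then $\lambda\ge v_2$ by duality. Such degree-four certificates can therefore overestimate the $\ell_4\to\ell_4$ norm by a factor $n^{1/8-o(1)}$. The corollary gives no lower bound for the $\ell_2\to\ell_4$ problem of [9]. Perturbing Euclidean moments by a random tensor is a familiar device in SOS lower bounds; see, for example, [8]. Here sparsity and the deletion of repeated indices make it work for an SOP objective.

Next, if $T:\mathbf R^n\to L_4$ is linear, then $\|Tx\|_4^4$ is SOP, and every SOP form arises in this way [11, Section 3.1]. Taking fourth roots in Theorems 3.1 and 5.1 gives the following.

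**Corollary 6.2** *Every norm on $\mathbf R^n$ whose fourth power is a polynomial embeds linearly into $L_4$ with distortion $O(n^{3/16})$. For all sufficiently large $n$, there is such a norm for which every linear embedding into $L_4$ has distortion at least $c\,n^{1/6}/L^{5/4}$.*

For comparison, the Schatten example has distortion of order $n^{1/8}$, and ellipsoidal approximation guarantees order $n^{1/4}$.

Our upper and lower exponents do not match, and we leave the following open.

**Question 6.1** *Is $D_{15}(n)=n^{2/3+o(1)}$? Is $D_{14}(n)=n^{1/2+o(1)}$?*

A positive answer to the second part would make all three lower exponents in Theorem 2.4 optimal.

## A Proof of Lemma 3.4

Put $A=\sum_{a\ge4}\alpha_a$, $B=\sum_{a\ge4}\beta_a$ and $Y=\max\{Z,\sigma\}$. Write $P=P^{(0)}+P^{(1)}+P^{(2)}+P^{(3)}$, where $P^{(t)}$ collects the terms having exactly $t$ indices in $\{1,2,3\}$.

Fix those $t$ indices and their positions, and expand the sum over the other distinct indices by inclusion–exclusion. An index that is not identified with another contributes a factor $A$ or $B$. A block of $r\ge2$ identified indices contributes a factor of absolute value at most $\sum_{a\ge4}\gamma_a^r\le\sigma^r$. Therefore
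$$\begin{aligned}
P^{(0)}&=A^2B^2+O(\sigma^2Y^2),\\
P^{(1)}&=2\sum_{a\le3}\big(\alpha_aAB^2+\beta_aA^2B\big)+O(\gamma_1\sigma^2Y),\\
P^{(2)}&=O(\gamma_1\gamma_2Y^2),\\
P^{(3)}&=O(\gamma_1\gamma_2\gamma_3Y),
\end{aligned}$$
with absolute implied constants. Adding these expressions gives
$$P\ge A^2B^2-C\big(\gamma_1|AB|Z+\sigma^2Y^2+\gamma_1\sigma^2Y+\gamma_1\gamma_2Y^2+\gamma_1\gamma_2\gamma_3Y\big). \tag{19}$$

Suppose first that $Z\le\lambda\sigma$. Then $Y\le\lambda\sigma$ and $|AB|\le Z^2$, so
$$P\ge-C\lambda^3\big(\sigma^4+2\gamma_1\sigma^3+\gamma_1\gamma_2\sigma^2+\gamma_1\gamma_2\gamma_3\sigma\big). \tag{20}$$
Let $r_t=\sum_{a\ge t}\gamma_a^2$. After any $t-1$ indices are excluded, the remaining $\gamma_a^2$ sum to at least $r_t$. Summing over one index at a time gives
$$24E_4=\sum_{a,b,c,d\text{ distinct}}\gamma_a^2\gamma_b^2\gamma_c^2\gamma_d^2\ge r_1r_2r_3r_4 .$$
Since $r_t\ge\max\{\gamma_t^2,\sigma^2\}$ for $t\le4$, each of the four monomials in (20) is at most $\sqrt{24E_4}$. This proves the first assertion.

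Suppose now that $Z>\lambda\sigma$, so that $Y=Z$. Completing the square gives
$$A^2B^2-C\gamma_1|AB|Z\ge-\tfrac14C^2\gamma_1^2Z^2 .$$
We have $\sigma\le Z$, and $\gamma_1,\gamma_2,\sigma\le\sqrt2$. Thus $\gamma_1^2Z^2$ and the next three error terms in (19) are all $O(Z^2)$. The last error term satisfies $\gamma_1\gamma_2\gamma_3Z\le(E_3+Z^2)/2$. This proves the second assertion. □
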